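# When are time averages optimal? Minimax estimation of the invariant measure of an expanding circle map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_0,\dots,X_n$ be a stationary orbit, observed without noise, of an unknown expanding map of the circle. The map lies in a known Hölder ball of order $r>1$, and $\mu$ is its absolutely continuous invariant measure. The usual estimators of $\mu$, including the wavelet estimator of Gannaz & Wintenberger (2005), are built from time averages, whose error has order $n^{-1/2}$. We determine, up to logarithmic factors, the minimax rate for $\int g\,d\mu$, with $g$ Lipschitz and not constant, and for the distribution function of $\mu$. The rate has four regimes, separated by $r_*=(3+\sqrt5)/4$, $3/2$ and $2$. For $r<r_*$, the time average is locally asymptotically minimax, with the exact constant, around every $C^\infty$ expanding map. For $r>r_*$, an estimator based on close returns of the orbit beats it by a power of $n$. For $r=2$ the optimal rate is $n^{-3/2}$.

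**Keywords.** Asymptotic efficiency, Birkhoff averages, Expanding maps, Invariant measure, Minimax rates, U-statistics, Weak dependence.

## 1 Introduction

Estimating the marginal law of a stationary series is a basic task of nonparametric statistics. For independent data, Donoho, Johnstone, Kerkyacharian & Picard (1996) obtained near minimax density estimators by thresholding empirical wavelet coefficients. Gannaz & Wintenberger (2005) carried this over to weakly dependent series. Their main causal example is the orbit $X_t=T^t(X_0)$ of an expanding map, and they recommend the method for finding invariant densities. Density estimation from an orbit is also studied by Bosq & Guégan (1995), Prieur (2001), Dedecker & Merlevède (2017) and Hang, Steinwart, Feng & Suykens (2018). McGoff, Mukherjee & Pillai (2015) survey the area.

All these density estimators start from time averages
$$\bar g_n=\frac1n\sum_{t=1}^n g(X_t),$$
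and their benchmark is the rate for independent data. But a model made of orbits contains no independent sample, so the classical lower bounds do not apply to it. This leaves a prior question: is the time average the best estimator of the space average $\mu_T(g)=\int g\,d\mu_T$?

Its error is well understood. Write $\mathcal T^r$ for a $C^r$ ball of uniformly expanding circle maps (see Section 2.1). Exponential decay of correlations gives the following.

**Theorem 1 (classical; see Viana (1997), Baladi (2000)).** *If $g$ has bounded variation then, uniformly in $T\in\mathcal T^r$,*
$$n\,\mathbb E_T(\bar g_n-\mu_T(g))^2\longrightarrow\sigma_T^2(g):=\operatorname{Var}g(X_0)+2\sum_{k\ge1}\operatorname{Cov}(g(X_0),g(X_k)).$$

For a well-mixing Markov chain with unknown kernel, the analogous variance cannot be improved (Penev (1991), Greenwood & Wefelmeyer (1995)). For an orbit, two effects compete. Each transition reveals an exact point of the graph of $T$, so $T$ can be reconstructed, as in Adams & Nobel (2001) or Fernando & Zou (2021). However, $\mu_T$ responds to oscillations of $T'$ at arbitrarily high frequencies, which interpolation misses.

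We prove that, for expanding circle maps and Lipschitz observables, the minimax rate is $n^{-\alpha(r)}$ up to logarithms, where
$$\alpha(r)=\begin{cases}1/2,&1<r\le r_*,\\[2pt] \dfrac{2r(r-1)}{2r-1},&r_*\le r\le 3/2,\\[6pt] 3(r-1)/2,&3/2\le r\le2,\\[2pt] r-1/2,&r\ge2,\end{cases}\qquad r_*=\frac{3+\sqrt5}{4}\approx1.309.\tag{1}$$
Below $r_*$, knowing that the series is deterministic does not even improve the asymptotic variance. To our knowledge, both the exponent and this threshold are new.

Several ingredients come from elsewhere. Our estimator rests on an exact form of the linear response formula (see Baladi (2014)). It uses close pairs, as Robins, Li, Tchetgen & van der Vaart (2008) and Shen, Gao, Witten & Han (2020) do in regression, and the multilevel telescoping of Heinrich (1998) and Giles (2008). The lower bound for $r\ge2$ adapts the random bumps of Bakhvalov (1959). For $r<2$ we take the least favourable tilt of Markov chain theory and realize it as an expanding map, by the conjugacy used for example in Quas (1996). The main step is to hide the resulting deformation behind a random smooth change of coordinates.

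Section 2 presents the model, the estimator and the theorems. Section 3 applies them to wavelet coefficients and to the distribution function. The proofs are in Section 4.

## 2 Main results

### 2.1 Expanding maps

We work on $\mathbb T=\mathbb R/\mathbb Z$ and identify circle maps with their lifts. For $s=q+s'$, with $q$ an integer and $0<s'\le1$, the norm $\|\phi\|_{C^s}$ is the sum of the uniform norms of $\phi,\dots,\phi^{(q)}$ and the $s'$-Hölder constant of $\phi^{(q)}$. The norm $\|g\|_{BV}$ is the uniform norm plus the total variation.

**Definition 1.** For $r>1$ and $K\ge\Lambda>1$, the class $\mathcal T^r=\mathcal T^r(\Lambda,K)$ consists of the circle maps with $T'\ge\Lambda$ and $\|T'\|_{C^{r-1}}\le K$.

Such a map has a unique absolutely continuous invariant probability $\mu_T$, with density $f_T$. We observe $X_t=T^t(X_0)$ for $0\le t\le n$, where $X_0\sim\mu_T$. The minimax risk over a set $\mathcal U$ of maps is
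$$R_n(g,\mathcal U)=\inf_{\hat\theta}\sup_{T\in\mathcal U}\big(\mathbb E_T(\hat\theta-\mu_T(g))^2\big)^{1/2},$$
the infimum running over all measurable functions of the observations. For an expanding map $T_0$ and $0<\eta<\min T_0'-1$, let $\mathcal U_\eta(T_0)$ be the set of maps of the same degree with $\|T-T_0\|_{C^r}\le\eta$.

Throughout we put
$$a=r-1,\qquad b=\min(a,1),\qquad \beta=\max\Big(\frac32,\frac{2+2a}{1+2a}\Big).$$
Thus $\alpha(r)=\max(1/2,a\beta)$ for $r\le2$, and $\alpha(r)=a+b/2$ for $r\ge3/2$.

### 2.2 Construction of the estimator

For $r\le r_*$ we take $\hat\theta_n(g)=\bar g_n$. For $r>r_*$ we use a pilot map and a correction. Set
$$\ell=\lceil\log^2n\rceil,\qquad m=\lceil\log^3n\rceil,\qquad N=\lfloor n/(2m)\rfloor .$$

Fix a sequence that is dense in $\mathcal T^r$ for the uniform distance. The pilot $S$ is its first element such that $|S(X_t)-X_{t+1}|\le n^{-r}$ for all $Nm\le t<n$. Let $h=f_S$, and let $\kappa(x)$ be the solution of $S(\kappa(x))=T(x)$ closest to $x$. Define
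$$v(x)=\int_{\kappa(x)}^xh,\qquad W=\sum_{k=1}^{\ell}g\circ T^k .\tag{2}$$
Lemma 1 below shows that the pilot error $\mu_T(g)-\mu_S(g)$ is essentially $\int Wv'$.

The functions $v$ and $W$ are unknown, but their values at the points $Z_i=X_{im}$, $0\le i<N$, are observed. So are the slopes $v[x,y]=(v(y)-v(x))/(y-x)$ between nearby such points. We use these slopes at the following scales:

- if $r\le3/2$, take $J=0$ and $D_0=n^{-\beta}$;
- if $r>3/2$, take $J=\lceil\frac12\log_2n\rceil$ and $D_j=2^{-j}/n$ for $0\le j\le J$.

Fix a smooth probability density $\rho$ supported in $[1,2]$, and write $\rho_D=\rho(\cdot/D)/D$. Put
$$\Gamma_0(x,y)=\frac{W(x)\rho_{D_0}(y-x)}{h(x)h(y)}\,v[x,y],$$
$$\Gamma_j(x,y,z)=\frac{W(x)\rho_{D_j}(y-x)\rho_{D_{j-1}}(z-x)}{h(x)h(y)h(z)}\,\big(v[x,y]-v[x,z]\big),\qquad1\le j\le J.$$
Let $U_j$ be the average of $\Gamma_j$ over the ordered pairs, or triples, of the $Z_i$ with distinct indices. The estimator is
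$$\hat\theta_n(g)=\mu_S(g)+\sum_{j=0}^JU_j,$$
truncated to $[-\|g\|_\infty,\|g\|_\infty]$.

### 2.3 Main result

**Theorem 2.** *Let $r>1$, and let $\alpha(r)$ be given by (1).*

*(a) There is $C=C(r,\Lambda,K)$ such that, for $n\ge C$ and every $g$ of bounded variation,*
$$\sup_{T\in\mathcal T^r}\big(\mathbb E_T(\hat\theta_n(g)-\mu_T(g))^2\big)^{1/2}\le C\|g\|_{BV}\,n^{-\alpha(r)}(\log n)^C .$$

*(b) Let $T_0$ be a $C^\infty$ circle map with $T_0'>1$, and let $g$ be Lipschitz with $\sigma^2_{T_0}(g)>0$. For every $0<\eta<\min T_0'-1$ there is $c>0$ such that, for $n$ large,*
$$R_n(g,\mathcal U_\eta(T_0))\ge c\,n^{-\alpha(r)}(\log n)^{-5}.$$
*The logarithm in (b) can be removed if $r<r_*$ or $r\ge2$.*

Below the threshold we also obtain the constant.

**Theorem 3.** *Let $1<r<r_*$, and let $T_0$, $g$, $\eta$ be as in Theorem 2(b). Then*
$$\liminf_{n\to\infty}\,n\,R_n(g,\mathcal U_\eta(T_0))^2\ge\sigma_{T_0}^2(g).$$
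*The time average attains this bound:*
$$\lim_{\eta\to0}\lim_{n\to\infty}\sup_{T\in\mathcal U_\eta(T_0)}n\,\mathbb E_T(\bar g_n-\mu_T(g))^2=\sigma^2_{T_0}(g).$$

The four regimes can be read as follows. The pilot determines $T'$ to within about $n^{-a}$. For $r\ge2$, averaging this error over the sample gains a factor $n^{-1/2}$. For $3/2\le r\le2$, the limit is set by the closest triples of observations, which have diameter $n^{-3/2}$. At that scale $T'$ can still vary by $n^{-3a/2}$.

For $r\le3/2$ it is better to use pairs. About $n^2D$ pairs lie at distance $D$. Balancing the bias $D^a$ against the deviation $n^{-a}(n^2D)^{-1/2}$ gives $D=n^{-\beta}$ and the error $n^{-a\beta}$. This error crosses $n^{-1/2}$ at $r=r_*$.

## 3 Applications

In this section $\Lambda<2<K$, so that $\mathcal T^r$ contains a neighbourhood of each map $x\mapsto2x-x_0$.

### 3.1 Fixed observables and wavelet coefficients

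**Proposition 1.** *For every nonconstant Lipschitz function $g$ on $\mathbb T$,*
$$R_n(g,\mathcal T^r)=n^{-\alpha(r)}(\log n)^{O(1)}.$$

*Proof.* Choose $x_0$ with $g(x_0)\ne\int g$, and let $T_0(x)=2x-x_0$. This map preserves Lebesgue measure and fixes $x_0$. The continuous function $u$ in (9) below satisfies $u(x_0)=g(x_0)-\int g\neq0$. Hence $\sigma^2_{T_0}(g)=\int u^2>0$, and Theorem 2 applies. □

In particular, let $g=\psi_{j,k}$ be a fixed periodized Lipschitz wavelet. Then $\bar g_n$ is the empirical coefficient used by Gannaz & Wintenberger (2005). It is efficient, in the sense of Theorem 3, when $r<r_*$. It loses a power of $n$ when $r>r_*$. This does not contradict their theorem, whose model includes independent samples.

### 3.2 The distribution function

**Proposition 2.** *Let $F_T(x)=\mu_T([0,x])$. Then*
$$\inf_{\hat F}\sup_{T\in\mathcal T^r}\big(\mathbb E_T\|\hat F-F_T\|_{L^2[0,1]}^2\big)^{1/2}=n^{-\alpha(r)}(\log n)^{O(1)}.$$

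*Proof.* For the upper bound take $\hat F(x)=\hat\theta_n(\mathbf 1_{[0,x]})$ and integrate Theorem 2(a) in $x$. For the lower bound take $g(x)=\cos2\pi x$, write $\mu_T(g)=1-\int_0^1g'F_T$, and apply Proposition 1. □

The results concern noiseless orbits of circle maps, and the estimator uses $(r,\Lambda,K)$. The lower bounds pass to any larger model, but we do not prove the upper bound for maps with jumps or turning points. The exact logarithmic factors, and efficiency at $r=r_*$, remain open.

## 4 Proof of Theorems 2 and 3

A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. The sign $\preceq$ means an inequality up to a constant and a power of $\log n$. We always take $n$ large.

### 4.1 Some technical tools

Put $p_T=f_T/(T'\cdot f_T\circ T)$ and $P_T\phi(y)=\sum_{Tx=y}p_T(x)\phi(x)$. This is the transition kernel from $X_{t+1}$ to $X_t$.

We use two standard facts, with constants $c$, $C$ and $\vartheta<1$ depending only on $(r,\Lambda,K)$. See Viana (1997) and Baladi (2000), and Korepanov, Kosloff & Melbourne (2019) for explicit uniform constants in (3).

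*Bounded distortion.* If $\gamma$ is an inverse branch of $T^k$ on an interval of length one, with image $I$, then $\gamma'\ge c|I|$ and $\|\gamma'\|_{C^a}\le C|I|$. Moreover $f_T\ge c$ and $\|f_T\|_{C^a}\le C$.

*Spectral gap.* For all $k\ge0$,
$$\|P_T^k\phi-\mu_T(\phi)\|_{C^b}\le C\vartheta^k\|\phi\|_{C^b}.\tag{3}$$

The indicator of an arc lies between two functions with Lipschitz constant $\vartheta^{-k/2}$ whose integrals differ by $O(\vartheta^{k/2})$. Functions of bounded variation are signed mixtures of such indicators. After enlarging $\vartheta$, we therefore have
$$\|P_T^k\phi-\mu_T(\phi)\|_\infty\le C\vartheta^k\|\phi\|_{BV}.\tag{4}$$

**Lemma 1.** *Let $S,T\in\mathcal T^r$ have the same degree, and put $h=f_S$ and $\kappa=S^{-1}\circ T$. For any $\ell\ge1$ and bounded $g$, define $v$ and $W$ by (2). Then*
$$\Big|\mu_T(g)-\mu_S(g)-\int Wv'\Big|\le C\vartheta^\ell\|g\|_\infty,\qquad\|f_T-f_S\|_1\le\ell\|v'\|_\infty+C\vartheta^\ell .$$

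*Proof.* We have $v'=h-(h\circ\kappa)\kappa'$ and $T=S\circ\kappa$. A change of variables and the $S$-invariance of $h$ give
$$\int(g\circ T^k)\,v'=\int(g\circ T^k)\,h-\int(g\circ T^{k-1})\,h .$$
The sum over $k$ telescopes. By (3),
$$\int(g\circ T^\ell)h=\mu_T\big(g\,P_T^\ell(h/f_T)\big)=\mu_T(g)+O(\vartheta^\ell\|g\|_\infty).$$
The second bound follows by taking the supremum over $|g|\le1$. □

The next lemma is a quantile coupling in the manner of Dedecker & Prieur (2005).

**Lemma 2.** *On an enlarged probability space there are independent $Z_0^*,\dots,Z_{N-1}^*$ with law $\mu_T$, independent of $X_{Nm}$, such that $|Z_i-Z_i^*|\le C\vartheta^m$ almost surely.*

*Proof.* Put $Z_N=X_{Nm}$. Let $\xi_i$ be the randomized probability integral transform of $Z_i$ under its conditional law given $Z_{i+1}$. It is uniform and independent of $(Z_{i+1},\xi_{i+1},\dots,\xi_{N-1})$. By (4), $|\xi_i-F_T(Z_i)|\le C\vartheta^m$. Take $Z_i^*=F_T^{-1}(\xi_i)$ and use $f_T\ge c$. □

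**Lemma 3.** *Let $X,X'$ be jointly Gaussian vectors of the same dimension, and let $X'$ have invertible covariance $\Sigma$. If $\mathbb E|\Sigma^{-1/2}(X-X')|^2\le s^2$, their laws are within $Cs$ in total variation, with $C$ universal.*

*Proof.* We may assume $\Sigma=I$ and $s\le1/6$. Put $y=X-X'$. Then $|\mathbb Ey|\le s$ and $\|\operatorname{Cov}y\|_{HS}\le s^2$. Bessel's inequality gives $\|\operatorname{Cov}(y,X')\|_{HS}\le s$. Hence $\|\operatorname{Cov}X-I\|_{HS}\le3s$. The Gaussian Kullback–Leibler divergence is thus $O(s^2)$, and Pinsker's inequality concludes. □

### 4.2 The upper bound

For $r\le r_*$, Theorem 2(a) follows from (4). Let $r>r_*$ and $\|g\|_{BV}\le1$.

#### 4.2.1 The pilot

Put $\tau=n^{-1}\log^5n$. By Lemma 2, applied to the times $im$ with $N\le i<2N$, every arc of length $\tau$ contains a point used by the pilot, except on an event of negligible probability. Truncation makes the contribution of that event negligible. We now condition on a value of $X_{Nm}$ outside it, which fixes $S$.

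The difference $S-T$ is Lipschitz and small on a $\tau$-net. So $S$ and $T$ have the same degree and uniformly close lifts. Within distance $C\tau$ of any $x$, choose $\lceil r\rceil$ pilot points that are $\tau$-separated. The Taylor polynomial of $S-T$ at $x$, of degree $\lceil r\rceil-1$, is $O(\tau^r)$ at these points. Lagrange interpolation gives $\|S-T\|_\infty\le C\tau^r$.

Therefore $\kappa=S^{-1}\circ T$, $\|v\|_\infty\le C\tau^r$ and $\|v\|_{C^r}\le C$. Interpolation between these two norms yields
$$\|v'\|_\infty\le C\tau^a,\qquad|v'(x)-v'(y)|\le C\omega(|x-y|),\quad\text{where }\omega(D)=\tau^a(D/\tau)^b.\tag{5}$$
Lemma 1 then gives $\|f_T-h\|_1\preceq n^{-a}$.

Let $U_j^*$ be $U_j$ computed from the $Z_i^*$. By Lemma 1, the error before truncation is, up to a negligible term,
$$\underbrace{\sum_j(U_j-U_j^*)}_{E_1}+\underbrace{\sum_j\mathbb EU_j^*-\int Wv'}_{E_2}+\underbrace{\sum_j(U_j^*-\mathbb EU_j^*)}_{E_3}.$$

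#### 4.2.2 Coupling term $E_1$

Apart from the factor $W(x)$, each $\Gamma_j$ has $C^b$ norm at most $n^C$. The function $W$ is bounded by $\ell$ and has variation at most $\ell K^\ell$. Since $Z_i^*$ has a bounded density, the mean oscillation of $W$ on the ball of radius $C\vartheta^m$ around $Z_i^*$ is $O(\ell K^\ell\vartheta^m)$. Hence $\mathbb EE_1^2$ is negligible.

#### 4.2.3 Bias term $E_2$

Let $I_j=\iint W(x)\rho_{D_j}(y-x)v[x,y]\,dx\,dy$ and $I_{-1}=0$. If the $Z_i^*$ had density $h$, then $\mathbb EU_j^*$ would equal $I_j-I_{j-1}$.

Under the weights $\rho_{D_j}(y-x)\rho_{D_{j-1}}(z-x)$, or $\rho_{D_0}(y-x)$, each variable is uniform. So replacing the sampling density $h$ by $f_T$ changes each expectation by at most $C\ell\|v'\|_\infty\|f_T-h\|_1$. Also $|I_J-\int Wv'|\le C\ell\,\omega(D_J)$ by (5). Thus
$$|E_2|\preceq n^{-2a}+\omega(D_J).$$

#### 4.2.4 Stochastic term $E_3$

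Consider a kernel of order $q$ that is bounded by $MD^{1-q}$ and vanishes unless its arguments lie within $4D$ of each other. Its conditional expectation given $k\ge1$ arguments has second moment $O(M^2D^{1-k})$. If $ND\le1$, Hoeffding's formula bounds the variance of its U-statistic by
$$CM^2\sum_{k=1}^qN^{-k}D^{1-k}\le CM^2N^{-q}D^{1-q}.$$
We apply this with $M=C\ell\tau^a$ for $\Gamma_0$, and with $M=C\ell\,\omega(D_j)$ for $\Gamma_j$. This gives
$$(\mathbb EE_3^2)^{1/2}\preceq\frac{n^{-a}}{n\sqrt{D_0}}+\sum_{j=1}^J\frac{\omega(D_j)}{n^{3/2}D_j}.$$

If $r\le3/2$, the total error is $\preceq n^{-2a}+n^{-a\beta}+n^{-a-1+\beta/2}\preceq n^{-a\beta}$.

If $r>3/2$, then $D_J\asymp n^{-3/2}$ and $\omega(D)/D$ is nonincreasing. The total error is $\preceq n^{-2a}+n^{-a-1/2}+\omega(D_J)\preceq n^{-a-b/2}$. This proves Theorem 2(a). □

### 4.3 The lower bound for $r\ge2$

From now on constants may depend on $T_0$, $g$, $r$ and $\eta$. Write $\mu_0,f_0,F_0,p_0,P_0,\sigma^2$ for the objects attached to $T_0$, and $\Lambda_0=\min T_0'$. The facts of Section 4.1 hold for $T_0$ at every order of smoothness.

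Place the origin at a fixed point of $T_0$. A *cylinder* of depth $k$ is the image $I$ of $(0,1)$ under an inverse branch $\gamma_I$ of $T_0^k$.

#### 4.3.1 Choice of a bump

Put $\mathcal L(B)=\sum_{j\ge0}\int_0^1(g\circ T_0^j)B'$ and $C_1=\operatorname{Lip}(g)/(\Lambda_0-1)$. We claim that some $B\in C_c^\infty(0,1)$ satisfies
$$\mathcal L(B)>C_1\|B\|_\infty.\tag{6}$$

Indeed, let $B_q(x)=\int_0^x\sum_{i=0}^{q-1}(g\circ T_0^i-\mu_0(g))\,d\mu_0$. It vanishes at $0$ and $1$. By (4), $\|B_q\|_\infty=O(1)$ and $\mathcal L(B_q)=q\sigma^2+O(1)$. So (6) holds for $B_q$ with $q$ large.

Cutting off and mollifying $B_q$ gives functions $B\in C_c^\infty(0,1)$ with $B'\to B_q'$ in $L^1$ and $\|B'\|_{BV}$ bounded. By (4) and dominated convergence, $\mathcal L(B)\to\mathcal L(B_q)$. This proves the claim.

#### 4.3.2 Random perturbations

Take the maximal cylinders of length at most $1/(2n)$. There are at least $2n$ of them. By bounded distortion their lengths are $\asymp1/n$, their depths $k_I$ are $O(\log n)$, and the $j$-th derivative of $T_0^{k_I}$ on $I$ is $O(n^j)$.

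With independent uniform signs $s_I$, set
$$\xi=\eta'n^{-r}\sum_Is_I\,(B\circ T_0^{k_I})\mathbf 1_I,\qquad\kappa=\mathrm{id}+\xi,\qquad T=T_0\circ\kappa^{-1}.$$
Then $\|\xi\|_{C^r}\le C\eta'$, so $T\in\mathcal U_\eta(T_0)$ for a small constant $\eta'$.

Apply Lemma 1 with $(T,T_0)$ in place of $(S,T)$, so that $W=\sum_{k=1}^\ell g\circ T_0^k$. Since $r\ge2$, the densities $f_T$ are uniformly Lipschitz, and $v'=-f_T\xi'+O(n^{-r})$. Hence $\|f_T-f_0\|_1\preceq n^{-a}$. As $2a\ge r$, we obtain
$$\mu_T(g)-\mu_0(g)=\eta'n^{-r}\sum_Is_Ic_I+O(\ell^2n^{-r}),\qquad c_I=\int_0^1\big((Wf_0)\circ\gamma_I\big)B'.\tag{7}$$

In $c_I$ we may replace $f_0$ by its value at a point of $I$, at a cost $O(\ell/n)$. The terms of $W\circ\gamma_I$ with $k<k_I$ have total Lipschitz constant at most $C_1$. Their integral against $B'$ is therefore at most $C_1\|B\|_\infty$ in absolute value. The other terms give $\mathcal L(B)+o(1)$. By (6), $c_I\ge c>0$ for all $I$.

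Replacing the law of $X_0$ by $\mu_0$ changes probabilities by $o(1)$. On $I$, the map $T$ depends only on $s_I$, so generating the observations exposes at most $n$ signs. Given $X_0$ and the exposed signs, at least $n$ other signs remain independent and uniform.

By Erdős (1945), a sum of $k$ independent signs with coefficients at least $c$ falls in a given open interval of length $2c$ with probability $O(k^{-1/2})$. So the main term of (7) falls in a given interval of length $c'n^{1/2-r}$ with conditional probability at most $1/2$, if $c'$ is small. The remainder in (7) is $o(n^{1/2-r})$. This proves Theorem 2(b) for $r\ge2$. □

### 4.4 The lower bound for $r<2$

Define
$$\lambda=n^\beta\log n,\quad\delta=\frac{n^{-a\beta}}{\log^4n},\quad\epsilon_n=\min\Big(n^{-1/2},\frac\delta{\log n}\Big),\quad A=\frac{\min(n^{1/2-a},\lambda^{1/2-a})}{\log^2n}.$$
We have $3/2\le\beta<2$. Treating $a\le1/2$ and $a\ge1/2$ separately, one checks that
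$$\frac{\delta^2n^3}{A^2\lambda}\le\frac1{\log^4n},\qquad\frac An+\frac\delta\lambda=o(\epsilon_n).\tag{8}$$

Fix $z\in\mathbb R$ and put $\epsilon=z\epsilon_n$. Constants may depend on $z$. We construct a random map for which the mean of $g$ is shifted by about $\epsilon\sigma^2$. We then show that its orbit is asymptotically no more informative than a tilted Markov chain.

#### 4.4.1 Tilting the invariant measure

Following Gordin (1969), put $\chi=\sum_{k\ge1}P_0^k(g-\mu_0(g))$ and
$$u=g-\mu_0(g)+\chi-\chi\circ T_0 .\tag{9}$$
By (3), $u$ is Lipschitz. It satisfies $P_0u=0$ and $\mu_0(u^2)=\sigma^2$.

The weights $p_\epsilon=p_0(1+\epsilon u)$ therefore define a Feller kernel $P_\epsilon$, which moves a point to one of its $T_0$-preimages. Let $\nu$ be an invariant probability of $P_\epsilon$. It is also $T_0$-invariant. For every arc $I$ and every $k$, (4) gives
$$\nu(I)=\nu(P_\epsilon^k\mathbf 1_I)=e^{O(k|\epsilon|)}\big(\mu_0(I)+O(\vartheta^k)\big).$$
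Taking for $k$ a large multiple of $\log(2/|I|)$, and then of $\log n$, we get
$$c|I|^{1+C|\epsilon|}\le\nu(I)\le C|I|^{1-C|\epsilon|},\qquad\nu(I)=\mu_0(I)(1+O(\delta))\ \text{ if }|I|\ge n^{-5}.\tag{10}$$
In particular $\nu\to\mu_0$ weakly, and
$$\nu(g)-\mu_0(g)=\nu(u)=\nu(P_\epsilon u)=\epsilon\,\nu(P_0u^2)=\epsilon(\sigma^2+o(1)).\tag{11}$$

Let $F_\nu$ be the distribution function of $\nu$, and put $Q=F_\nu^{-1}\circ F_0$. This circle homeomorphism sends $\mu_0$ to $\nu$. Fix $a'\in(a,1)$. By (10), $Q$ is bounded in $C^{a'}$ and $\|Q-\mathrm{id}\|_\infty=O(\delta)$. Since $f_0$ is Lipschitz, (10) also shows that $Q$ and $Q^{-1}$ multiply the length of any arc longer than $n^{-4}$ by $1+O(\delta)$.

The map $T_1=Q^{-1}\circ T_0\circ Q$ preserves $\mu_0$. As an arc $I$ shrinks to $x$, the identity $\nu(I)=\nu(P_\epsilon\mathbf 1_I)$ gives $\nu(I)/\nu(T_0I)\to p_\epsilon(x)$. Hence $T_1$ is differentiable, with
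$$T_1'=\frac{f_0}{(f_0\circ T_1)(p_\epsilon\circ Q)}.$$
This derivative is bounded in $C^{a'}$ and converges uniformly to $T_0'$.

We now smooth $Q$ by setting $\bar Q=\mathrm{id}+(Q-\mathrm{id})*\rho_{1/\lambda}$. The oscillation of $Q-\mathrm{id}$ on arcs of length $2/\lambda$ is $O(\delta/\lambda)$. Therefore
$$\|\bar Q-Q\|_\infty=O(\delta/\lambda),\qquad\|\bar Q'-1\|_\infty=O(\delta),\qquad\|\bar Q''\|_\infty=O(\delta\lambda).$$
In particular $\|\bar Q'-1\|_{C^a}=O(\delta\lambda^a)\to0$. The homeomorphism $G=\bar Q\circ Q^{-1}$ satisfies
$$\|G-\mathrm{id}\|_\infty=O(\delta/\lambda),\qquad|G(I)|=|I|(1+O(\delta))\ \text{ if }|I|\ge n^{-4}.\tag{12}$$

#### 4.4.2 A random change of coordinates

Let $\Xi$ be the centred stationary Gaussian process on $\mathbb T$ with reproducing kernel norm
$$\|\phi\|_{\mathcal H}^2=A^{-2}\int\big(n^2\phi^2+n^2\phi'^2+\phi''^2+\lambda^{-2}\phi'''^2\big).$$
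Its $j$-th dyadic block of Fourier modes has pointwise standard deviation at most $CA2^{-j/2}/(n+2^j+4^j/\lambda)$. In quadratic mean, the uniform norm of the block is at most $C\sqrt{j+1}$ times this bound. Summing over $j$, with Bernstein's inequality for the derivatives, gives
$$(\mathbb E\|\Xi\|_\infty^2)^{1/2}\le CA/n,\qquad(\mathbb E\|\Xi\|_{C^r}^2)^{1/2}\le CA\max(n^{a-1/2},\lambda^{a-1/2})\log^{3/2}n\le\frac{C}{\sqrt{\log n}}.\tag{13}$$

Put $H=\mathrm{id}+\Xi$. On the event $\|\Xi\|_{C^r}\le(\log n)^{-1/4}$, whose probability tends to one, $\Phi=H\circ\bar Q$ is a diffeomorphism and $\Phi\to\mathrm{id}$ in $C^r$. On this event define
$$T=\Phi\circ T_1\circ\Phi^{-1}=(H\circ G)\circ T_0\circ(H\circ G)^{-1}.$$
In the chain rule for $T'$, the two factors involving $\Phi'$ tend to $1$ in $C^a$. The factor $T_1'\circ\Phi^{-1}$ is bounded in $C^{a'}$ and tends uniformly to $T_0'$, so it converges in $C^a$. Thus $T\in\mathcal U_\eta(T_0)$.

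The absolutely continuous invariant measure of $T$ is $\Phi_*\mu_0=(H\circ G)_*\nu$. By (8) and (11)–(13),
$$\mu_T(g)=\mu_0(g)+z\sigma^2\epsilon_n+o_{\mathbb P}(\epsilon_n).\tag{14}$$
The observations can be written $X_t=H(G(V_t))$, where $V_t=T_0^t(V_0)$ and $V_0\sim\nu$ is independent of $H$.

#### 4.4.3 The gaps of an orbit

Consider $n+1$ consecutive points of a $\mu_0$-stationary orbit of $T_0$. They cut the circle into gaps. For a gap $I$ with neighbours $I^-$ and $I^+$, put
$$d_I=|I|\wedge\frac1n,\qquad D_I=\Big(|I|\vee\big(|I^-|\wedge|I^+|\big)\Big)\wedge\frac1n .$$

**Lemma 4.** *With probability tending to one, every gap satisfies $|I|\ge n^{-3}$ and $D_I\ge1/\lambda$, and*
$$\sum_I\frac{\min(1,(\lambda d_I)^{-2})}{D_I}\le\frac{n^3\log^2n}{\lambda}.\tag{15}$$

*Proof.* On a cylinder $I$ of depth $k\ge1$, the function $T_0^k(x)-x$ has derivative at least $c/|I|$, and its range has length less than one. Summing over cylinders shows that any two given orbit points lie within distance $d$ with probability at most $Cd$. This proves the first assertion.

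Now let $1/\lambda\le d\le D$, and take times $i<j<k$. Consider the event that a specified pair of the three points is within $d$, and that all pairs are within $2D$. There are three cases.

- If $j-i>\ell$, condition on the point at time $j$, which determines the point at time $k$. By (4) and the pair bound, the probability is at most $CdD$.
- If $j-i\le\ell$ and $k-i>m$, condition on the point at time $k$. The event then confines the point at time $i$ to a union of $e^{O(\ell)}$ arcs. By (4), we may replace the point at time $k$ by an independent copy at negligible cost. The pair bound again gives $CdD$.
- There are $O(n\log^5n)$ other triples, and each has probability at most $Cd$.

Consequently
$$\mathbb E\,\#\{I:d_I\le d,\ D_I\le D\}\le C\big(n^3dD+nd\log^5n\big).$$
For $D<1/n$ this follows by counting triples. For $d<1/n\le D$ it follows by counting pairs, and for $d\ge1/n$ it is trivial.

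Taking $d=D=1/\lambda$ proves the second assertion, because $\lambda\ge n^{3/2}\log n$. Finally, multiply the count by $(\lambda d)^{-2}D^{-1}$ and sum over dyadic $d\le D$ in $[1/\lambda,2/n]$. The sum in (15), restricted to $D_I\ge1/\lambda$, has expectation at most
$$C(n^3/\lambda+n\log^5n)\log n\le Cn^3\log n/\lambda,$$
since $\beta<2$. Markov's inequality concludes. □

#### 4.4.4 Hiding the deformation

The measure $\nu$ may be singular, so we first modify the far end of the orbit. In reverse time, $(V_t)_{t\le n+m}$ is a chain with kernel $P_\epsilon$. Run a second such chain $V'$ from $V'_{n+m}=Q^{-1}(V_{n+m})$, which has law $\mu_0$.

Couple the two chains, independently of $H$, so that they choose neighbouring preimages as often as possible. Their initial distance is $O(\delta)$, it contracts by $\Lambda_0^{-1}$ at each successful step, and $p_\epsilon$ is Lipschitz. So with probability $1-O(\delta)$,
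$$|V_t-V_t'|\le\Lambda_0^{-m}\quad\text{for all }t\le n.\tag{16}$$

Let $\mathbb Q_\epsilon$ be the law of $V'$. Then $\mathbb Q_0$ is the law of a $\mu_0$-stationary orbit, and
$$\frac{d\mathbb Q_\epsilon}{d\mathbb Q_0}=\prod_{t=0}^{n+m-1}(1+\epsilon u(V'_t)),\qquad\mathbb E_{\mathbb Q_0}\Big(\frac{d\mathbb Q_\epsilon}{d\mathbb Q_0}\Big)^2\le(1+\epsilon^2\|u\|_\infty^2)^{n+m}.\tag{17}$$
The last quantity is bounded, so Lemma 4 also holds for $V_0',\dots,V_n'$ under $\mathbb Q_\epsilon$.

**Lemma 5.** *The laws of $X=(H(G(V_t)))_{t\le n}$ and $X'=(H(V'_t))_{t\le n}$ are at total variation distance $o(1)$.*

*Proof.* Condition on a pair $(V,V')$ satisfying (16) and the conclusions of Lemma 4. Choose real lifts of $Y_t=G(V_t)$ close to those of $V'_t$. Then $X$ and $X'$ are jointly Gaussian, and the covariance $\Sigma$ of $X'$ is invertible. With $y=X-X'$, the interpolation formula for reproducing kernels reads
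$$|\Sigma^{-1/2}y|=\min\{\|\phi\|_{\mathcal H}:\phi(V'_t)=y_t\text{ for all }t\le n\}.$$
By Lemma 3, it suffices to construct an interpolant of small norm.

*Size of the data.* Put $M=1+\|\Xi\|_{C^r}$. By (12) and (16), $|y_t|\le CM\delta/\lambda$. Let $\Delta_I=y_t-y_s$ be the increment across the gap $I=(V'_s,V'_t)$. By the same bounds, $Y_t-Y_s=|I|(1+O(\delta))$. The slopes $H[Y_s,Y_t]$ and $H[V'_s,V'_t]$ differ by at most $CM(\delta/\lambda)^a\le CM\delta$. Therefore
$$|\Delta_I|\le CM\delta\min(d_I,1/\lambda).\tag{18}$$

*Building blocks.* For each gap $I$ we construct a smooth function $e_I$ with integral one over $I$ and integral zero over every other gap.

If $D_I=d_I$, take a bump of width $d_I$ inside $I$. Otherwise $d_I=|I|<D_I\le|I^-|\wedge|I^+|$, and we take
$$e_I(x)=d_I^{-1}\,\zeta\big(\operatorname{dist}(x,I)/D_I\big).$$
Here $\zeta$ is a fixed smooth function that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $\int_0^1\zeta=0$.

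In both cases the support of $e_I$ lies in $I$ and its two neighbours and has length at most $3D_I$. Also $|e_I^{(j)}|\le Cd_I^{-1}D_I^{-j}$ for $j\le2$. Since $1/\lambda\le D_I\le1/n$,
$$\int\big(n^2e_I^2+e_I'^2+\lambda^{-2}e_I''^2\big)\le\frac{C}{d_I^2D_I}.$$

*The interpolant.* Define $\phi$ by $\phi(V'_0)=y_0$ and $\phi'=\sum_I\Delta_Ie_I$. It is periodic because $\sum_I\Delta_I=0$, and it interpolates $y$. At most three of the $e_I$ are nonzero at any point, and $\|\phi\|_\infty\le|y_0|+\|\phi'\|_2$. By (18), (15) and (8),
$$\|\phi\|_{\mathcal H}^2\le\frac{CM^2\delta^2}{A^2}\Big(\frac{n^2}{\lambda^2}+\frac{n^3\log^2n}{\lambda}\Big)\le\frac{CM^2}{\log^2n}.$$
By (13), $\mathbb EM^2$ is bounded, so Lemma 3 applies. □

#### 4.4.5 Conclusion

Let $\hat\theta$ be any sequence of estimators, and put $\Theta_n=(\hat\theta(X')-\mu_0(g))/\epsilon_n$. This is a function of $(V',H)$ that does not involve $z$. The law of $H$ does not involve $z$ either.

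Let $w(x)=\min(x^2,L)$, with $L\ge1$ fixed. Averaging over the random map, and using (14) and Lemma 5, we obtain for each fixed $z$
$$\epsilon_n^{-2}\sup_{T\in\mathcal U_\eta(T_0)}\mathbb E_T(\hat\theta-\mu_T(g))^2\ \ge\ \mathbb E_z\,w(\Theta_n-z\sigma^2)-o(1).\tag{19}$$
Here $\mathbb E_z$ refers to $V'\sim\mathbb Q_{z\epsilon_n}$ and an independent $H$.

*The case $r_*\le r<2$.* Here $\epsilon_n=n^{-\alpha(r)}(\log n)^{-5}=o(n^{-1/2})$. By (17), $\mathbb Q_{\epsilon_n}$ and $\mathbb Q_0$ are at total variation distance $o(1)$. Add (19) for $z=0$ and $z=1$, and use $\inf_x\{w(x)+w(x-\sigma^2)\}>0$. This gives Theorem 2(b).

*The case $r<r_*$.* Here $\epsilon_n=n^{-1/2}$. Under $\mathbb Q_0$, the $u(V'_t)$ are bounded, stationary and ergodic reverse martingale differences. By (17) and the martingale central limit theorem,
$$\log\frac{d\mathbb Q_{z/\sqrt n}}{d\mathbb Q_0}=zS_n-\frac{z^2\sigma^2}{2}+o_{\mathbb P}(1),\qquad S_n\Rightarrow\mathcal N(0,\sigma^2).$$
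For such an experiment, the Hájek–Le Cam theorem (van der Vaart & Wellner (1996), Theorem 3.11.5) states that
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{z\in F}\ \mathbb E_z\,w(\Theta_n-z\sigma^2)\ge\int w\,d\mathcal N(0,\sigma^2).$$
Combine this with (19) and let $L\to\infty$. This proves the lower bound of Theorem 3 and completes Theorem 2(b).

It remains to show that the time average attains the bound. By Theorem 1, it suffices that $\sigma_T^2(g)\to\sigma^2$ uniformly on $\mathcal U_\eta(T_0)$ as $\eta\to0$. Lemma 1 with $S=T_0$ gives $\|f_T-f_0\|_1\le C(k\eta+\vartheta^k)$ for every $k$. So each covariance in the series for $\sigma_T^2(g)$ converges. By (4), the tails of the series are uniformly small. □
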